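# Last-iterate duality gaps of mirror descent and conditional gradient methods with line search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Through its equivalence with the conditional gradient method, mirror descent can be run with a step size proportional to the duality gap. The best of the first $t$ gaps is then $O(1/t)$. We determine the worst-case convergence exponent of the *current* gap. It equals $(4+3\sqrt{\mu/L})/(5+3\sqrt{\mu/L})$, where $L/\mu$ is the condition number of the mirror map. The exponent is thus $7/8$ for the subgradient method and $4/5$ for general mirror descent. For exact line search it is only $1/2$.

## 1 Introduction

Each iteration of the conditional gradient, or Frank–Wolfe, method [2, 3] produces a duality gap, which certifies the quality of the iterate. Bach [1] showed that this method is dual to mirror descent. He derived a line search for mirror descent, with a step proportional to the gap, and noted its resemblance to Polyak's rule. His guarantee, like those in [4, 7], is that *one of the first $t$ gaps* is $O(1/t)$. The gaps are not monotone, and the best general bound that we know for the current gap under this rule is $O(1/\sqrt t)$ (see [10, Theorem 2]).

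In this paper, we ask how fast the current iterate converges. We obtain (a) faster rates, whose exponents depend on the constant in the step size and on the conditioning of the mirror map, (b) examples showing that these exponents are optimal, and (c) an example showing that exact line search is polynomially worse.

More precisely, given $A\in\mathbb R^{n\times p}$, we minimize $P$ and maximize its dual $\Phi$, where
$$P(x)=h(x)+f(Ax),\qquad \Phi(y)=-h^*(-A^\top y)-f^*(y).$$
Our assumptions are those of [1], with one optional addition:

- *$f$ is convex and Lipschitz-continuous.* We write $C$ for the bounded domain of $f^*$, and $R>0$ for the Euclidean diameter of $A^\top C$.
- *$h$ is proper, lower-semicontinuous and $\mu$-strongly convex.*
- *$h$ has an $L$-Lipschitz gradient on $\mathbb R^p$*, where $L=\infty$ means that nothing more is assumed. We set $\omega=\sqrt{\mu/L}\in[0,1]$.

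Starting from any $y_0\in C$, the generalized conditional gradient method is
$$z_t=-A^\top y_t,\quad x_t=(h^*)'(z_t),\quad \bar y_t\in\partial f(Ax_t),\quad y_{t+1}=(1-\rho_t)y_t+\rho_t\bar y_t. \tag{1}$$
The vector $g_t=z_t+A^\top\bar y_t$ is a subgradient of $P$ at $x_t$, with $\|g_t\|\le R$. Since $z_{t+1}=z_t-\rho_tg_t$, this is also mirror descent on $P$. We write $x_*$ for the minimizer of $P$, and $G_t=P(x_t)-\Phi(y_t)$ for the gap.

For $\gamma\in(0,2)$, we consider three rules:

- *Gap rule*: $\rho_t=\min\{1,\gamma\mu G_t/R^2\}$. The line search of [1, Prop. 4] is the case $\gamma=1$.
- *Short step*: $\rho_t=\min\{1,\gamma\mu G_t/\|g_t\|^2\}$, with $\rho_t=1$ if $g_t=0$. A run is *$\delta$-nondegenerate* if $\|g_t\|\ge\delta R$ at each of its iterations.
- *Exact line search*: $\rho_t\in[0,1]$ maximizes $\Phi(y_{t+1})$.

A rule has *exponent* $\nu$ if the supremum of $\mu G_T/R^2$, over all dimensions, problems and runs, is $T^{-\nu+o(1)}$. Define
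$$\nu(\theta,\omega)=\frac{1+\omega(1-\theta)}{1+\theta+\omega(1-\theta)}. \tag{2}$$
Our goal is to establish the following exponents, which also apply to $P(x_T)-P(x_*)$.

| Rule | Exponent | $\gamma=1$, $L=\mu$ | $\gamma=1$, $L=\infty$ |
|---|---|---|---|
| Gap rule | $\nu(\gamma/4,\omega)$ | $7/8$ | $4/5$ |
| Short step, $\delta$-nondegenerate, $0<\delta\le1/3$ | $\nu(\gamma/2,\omega)$ | $3/4$ | $2/3$ |
| Unrestricted short step, or exact line search | $1/2$ | $1/2$ | $1/2$ |

With the usual prescribed step sizes, the last iterate of the subgradient method loses only a logarithmic factor [6, 15]. Our upper bound uses the moving reference point of Zamani and Glineur [16], which Liu and Zhou [11] extended to Bregman divergences. For Euclidean problems without strong convexity, polynomial losses have been reported for Polyak's rule [17] and for AdaGrad [14]. The entry $3/4$ above is the analogue of the factor $t^{1/4}$ in [17], although we use no statement from that paper. The non-smooth guarantees for the mirror Polyak rule in [9] concern best or averaged iterates. The certificates in [12] are built from several past gradients, and so differ from $G_t$.

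## 2 Examples

We take the gap rule with $\gamma=1$ throughout this section.

### 2.1 Direct formulations

- *Squared Euclidean norm.* For $h=\frac\mu2\|\cdot\|^2$, as in support vector machines, the worst-case gap is of order $R^2/(\mu t^{7/8})$, up to constants.
- *Squared Euclidean norm with constraints.* Adding the indicator function $I_K$ of a closed convex set lowers the worst-case exponent to $4/5$.
- *Penalized constraints.* The functions $h=\frac\mu2\|\cdot\|^2+\frac{L-\mu}2\operatorname{dist}(\cdot,K)^2$ attain the intermediate exponents $(4+3\omega)/(5+3\omega)$.

### 2.2 Dual formulations

When $f^*$ vanishes on $C$ and $A=-I$, recursion (1) is the classical method for minimizing the smooth function $h^*$ over $C$. Then $G_t$ is the Frank–Wolfe gap, and $L/\mu$ is the condition number of the objective. Our upper bound improves with the shape of $C$. For the ball of any norm, it gives the exponent $(8+7\omega)/(9+7\omega)$.

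## 3 Upper bounds through mirror descent

Replacing $P(x)$ by $\frac{\mu}{R^2}P(Rx/\mu)$, we may assume in the proofs that $\mu=R=1$. In this section, constants depend only on $\gamma$ and, where relevant, on $\delta$.

**Basic inequalities.** Define
$$D_t(x)=h(x)+h^*(z_t)-x^\top z_t,\qquad B_t=D_{t+1}(x_t),\qquad \Delta_t=P(x_*)-\Phi(y_t)\le G_t.$$
The function $D_t$ is the Bregman divergence to $x_t$. We also have $D_t(x_s)=h^*(z_t)-h^*(z_s)-x_s^\top(z_t-z_s)$. Strong convexity of $h$, smoothness of $h^*$ and the Fenchel–Young inequality for $f$ give, respectively,
$$D_t(x)\ge\tfrac12\|x-x_t\|^2,\qquad D_t(x_s)\le\tfrac12\|z_t-z_s\|^2,\qquad D_t(x_*)\le\Delta_t. \tag{3}$$
Since $g_t\in\partial P(x_t)$,
$$D_{t+1}(x)=D_t(x)+B_t+\rho_tg_t^\top(x-x_t)\le D_t(x)+B_t+\rho_t[P(x)-P(x_t)]. \tag{4}$$
Finally, $G_t=x_t^\top g_t+f^*(y_t)-f^*(\bar y_t)$, so convexity of $f^*$ gives
$$\Phi(y_{t+1})\ge\Phi(y_t)+\rho_tG_t-B_t, \tag{5}$$
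with equality when $f^*$ is affine on $C$. We first recall the standard consequences [1, 7, 10].

**Proposition 1 (Classical bounds).** *For each of the three rules, $\Delta_t$ is non-increasing. For $t\ge1$, both $\Delta_t$ and $\min_{t/2\le s\le t}G_s$ are $O(R^2/(\mu t))$, and $G_t=O(R^2/(\mu\sqrt t))$.*

**Proof.** For the first two rules, $B_t\le\frac12\rho_t^2\|g_t\|^2\le\frac\gamma2\rho_tG_t$ and $\rho_t\ge\min\{1,\gamma G_t\}$. Hence
$$\Delta_{t+1}\le\Delta_t-(1-\gamma/2)\,G_t\min\{1,\gamma G_t\}. \tag{6}$$
If $\rho_0=1$, then $\Delta_1\le1/2$ by (5). Otherwise $\Delta_1\le G_0<1/\gamma$. In both cases $\Delta_1\le1/\gamma$. Exact line search satisfies this bound and (6) with $\gamma=1$, by comparison.

For $t\ge1$ we obtain $\Delta_{t+1}\le\Delta_t-\gamma(1-\gamma/2)\Delta_t^2$, so $\Delta_t=O(1/t)$. Summing (6) over $[t/2,t]$ bounds the best gap, and using it once bounds $G_t$. ∎

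**The last iterate.** Let $r$ be the radius of the smallest ball containing $A^\top C$. Jung's theorem [8] states that $r\le R/\sqrt2$. For a centrally symmetric set, $r=R/2$. Since $\nu(\theta,\omega)$ decreases with $\theta$, the next proposition gives the upper bounds in the first two rows of the table.

**Proposition 2 (Convergence of the last iterate).** *Consider either (a) the gap rule, with $\theta=\gamma r^2/(2R^2)\le\gamma/4$, or (b) a $\delta$-nondegenerate run of the short step, with $\theta=\gamma/2$. Let $\nu=\nu(\theta,\omega)$. There is a constant $c$ such that, for all $1\le s\le t$,*
$$\frac{\mu G_t}{R^2}\le c\Big(\frac{\mu G_s}{R^2}\Big)^{\nu},\qquad P(x_t)-P(x_*)\le G_t\le\frac{cR^2}{\mu t^{\nu}}.$$

**Proof.** By Prop. 1, it suffices to prove the first inequality. Replacing $t$ by an earlier index if necessary, assume that $G_t=\max_{s\le u\le t}G_u>0$. A zero gap stays zero, so all these gaps are positive. They are bounded by Prop. 1, so $\rho_u/G_u$ lies between two positive constants.

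Set $\varepsilon=G_s$ and $Q(x)=P(x)-P(x_*)+\varepsilon$. For $s\le u\le t$ we have $\Delta_u\le\varepsilon$, and hence $G_u\le Q(x_u)\le2G_t$. With $\theta_u=B_u/(\rho_uG_u)\in[0,\gamma/2]$, inequality (4) yields
$$D_{u+1}(x)\le D_u(x)+\rho_uQ(x)-(1-\theta_u)\rho_uQ(x_u). \tag{7}$$
Let $q=1+\omega$, and define
$$\tau_u=\sum_{i=u}^t\rho_i,\qquad S_u=\sum_{i=u}^t\theta_i\rho_i,\qquad w_u=q(\tau_u-S_u),\qquad b_u=S_u+w_u\in[\tau_u,2\tau_u].$$
Let $s'$ be the smallest index in $[s,t]$ with $\tau_{s'}\le2$. From now on, $u\in[s',t]$.

*Step 1: the average of $\theta_u$.* We claim that
$$S_u\le\theta\tau_u+12\sqrt{G_t\tau_u}. \tag{8}$$
This is immediate in case (b). In case (a), let $o$ be the center of a ball of radius $r$ containing $-A^\top C$, and let $d_i=x_{i+1}-x_i$. The identity $B_i+D_i(x_{i+1})=d_i^\top(z_{i+1}-z_i)$ and (3) give
$$B_i\le\rho_id_i^\top(-A^\top\bar y_i-o)-\tfrac12\|d_i\|^2+\rho_id_i^\top(o-z_i)\le\tfrac12\rho_i^2r^2+\rho_id_i^\top(o-z_i).$$
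As $\rho_i\le\gamma G_i$, we get $\theta_i\rho_i\le\gamma B_i/\rho_i\le\theta\rho_i+\gamma d_i^\top(o-z_i)$. Summation by parts gives
$$\sum_{i=u}^td_i^\top(o-z_i)=(x_{t+1}-x_u)^\top(o-z_{t+1})+\sum_{i=u}^t(x_{i+1}-x_u)^\top(z_{i+1}-z_i).$$
Summing (7) at $x=x_u$ shows that $\frac12\|x_i-x_u\|^2\le D_i(x_u)\le2G_t\tau_u$ for $u\le i\le t+1$. The displayed sum is therefore at most $2(r+\tau_u)\sqrt{G_t\tau_u}\le6\sqrt{G_t\tau_u}$. This proves (8).

*Step 2: a contracting quantity.* Define $E_u=\inf_x\{D_u(x)+b_uQ(x)\}$. For $u<t$, put
$$m=b_{u+1}+\theta_u\rho_u,\qquad \lambda=\frac{(1-\theta_u)\rho_u}{b_{u+1}+\rho_u}.$$
Apply (7) at $x'=(1-\lambda)x+\lambda x_u$, and add $b_{u+1}Q(x')$. After using convexity of $Q$, the terms in $Q(x_u)$ cancel. Lemma 1 below gives $D_u(x')\le(1-\lambda)^qD_u(x)$. Thus
$$E_{u+1}\le(1-\lambda)^qD_u(x)+mQ(x).$$
By Bernoulli's inequality,
$$(1-\lambda)^{-q}=\Big(1+\frac{(1-\theta_u)\rho_u}m\Big)^q\ge1+\frac{q(1-\theta_u)\rho_u}m=\frac{b_u}m.$$
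Since $b_u-m=w_u-w_{u+1}$, we conclude that
$$E_{u+1}\le\frac m{b_u}E_u\le\exp\Big(-\frac{w_u-w_{u+1}}{b_u}\Big)E_u. \tag{9}$$

*Step 3: summation.* Let
$$\alpha=\frac{q(1-\theta)}{\theta+q(1-\theta)},\quad\text{so that}\quad\theta=\frac{1-\alpha}{1-\alpha+\alpha/q}\quad\text{and}\quad\nu=\frac1{2-\alpha}. \tag{10}$$
Then $w_u-\alpha b_u=(q-\alpha(q-1))(\theta\tau_u-S_u)$, where the first factor lies in $[1,2]$. Moreover, $b_t$ is of order $G_t$, and $b_u-b_{u+1}=O(G_t)$. By (8), Lemma 2 below applies. Together with (9), it gives
$$E_t=O\big((G_t/b_{s'})^\alpha E_{s'}\big).$$

It remains to bound the two endpoints. Inequality (7) at $u=t$, with $D_{t+1}\ge0$ and $b_t\ge\rho_t$, gives $E_t\ge(1-\gamma/2)\rho_tG_t$. We also have $E_{s'}\le2b_{s'}\varepsilon$. Indeed, if $s'=s$, take $x=x_s$. Otherwise $b_{s'}\ge\tau_{s'}>1$, and we take $x=x_*$ and use (3).

As $b_{s'}\le4$, we obtain $G_t^2=O(G_t^\alpha\varepsilon)$, that is, $G_t=O(\varepsilon^\nu)$. ∎

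We now prove the two lemmas. The first is the only place where $L$ enters.

**Lemma 1.** *If $\mu=1$, then $D_u(x_u+\lambda d)\le\lambda^{1+\omega}D_u(x_u+d)$ for all $d$ and all $\lambda\in(0,1]$.*

**Proof.** For $\omega=0$ this is convexity, and for $\omega=1$ the function $D_u$ is quadratic. Otherwise, let $\varphi(d)=D_u(x_u+d)$ and $\psi=\varphi-\frac12\|\cdot\|^2$. The function $\psi$ is convex, with an $(\omega^{-2}-1)$-Lipschitz gradient, and $\psi(0)=0$, $\psi'(0)=0$. By [13, Theorem 2.1.5],
$$\psi(d)\le d^\top\psi'(d)-\frac{\|\psi'(d)\|^2}{2(\omega^{-2}-1)}.$$
For $d\ne0$, write $d^\top\psi'(d)=a\|d\|^2$, so that $\|\psi'(d)\|^2\ge a^2\|d\|^2$. Then
$$\frac{d^\top\varphi'(d)-(1+\omega)\varphi(d)}{\|d\|^2}\ge\frac{1-\omega}2-\omega a+\frac{\omega^2a^2}{2(1-\omega)}=\frac{(1-\omega-\omega a)^2}{2(1-\omega)}\ge0.$$
Hence $\lambda\mapsto\lambda^{-1-\omega}\varphi(\lambda d)$ is non-decreasing. ∎

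**Lemma 2.** *Let $b_s\ge\dots\ge b_t>0$, $\alpha\in[0,1]$ and $c>0$. Assume that $w_t\le b_t$, that $b_u-b_{u+1}\le cb_t$ for $u<t$, and that $w_u\ge\alpha b_u-c\sqrt{b_tb_u}$ for all $u$. Then, for some $c'$ depending only on $c$,*
$$\sum_{u=s}^{t-1}\frac{w_u-w_{u+1}}{b_u}\ge\alpha\log\frac{b_s}{b_t}-c'.$$

**Proof.** Let $l_u=\log(b_{u-1}/b_u)$, so that $0\le l_u\le c\sqrt{b_t/b_u}$. The sum equals
$$\frac{w_s}{b_s}-\frac{w_t}{b_t}+\sum_{u=s+1}^t\frac{w_u}{b_u}(1-e^{-l_u}).$$
The first two terms total at least $-c-1$. Since $l-l^2/2\le1-e^{-l}\le l$, each remaining term is at least $\alpha l_u-\frac32c\,l_u\sqrt{b_t/b_u}$. Finally, $b_{u-1}\le(1+c)b_u$ implies
$$\sum_ul_u\sqrt{b_t/b_u}\le\sqrt{1+c}\int_{b_t}^\infty\sqrt{b_t/b}\;\frac{db}b=2\sqrt{1+c}.\qquad∎$$

## 4 Lower bounds for the conditional gradient method

We take $\mu=1$, and use functions of the form
$$f(Ax)=\max_i\ell_i(x),\qquad\ell_i(x)=-v_i^\top x-\beta_i.$$
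Here $C$ is the simplex, $f^*(y)=\beta^\top y$ on $C$, and $z_t=\sum_iy_t^iv_i$. We call the vectors $v_i$ *atoms*. Recursion (1) is then the classical conditional gradient method. It selects any index $i$ maximizing $\ell_i(x_t)$, and $g_t=z_t-v_i$.

In this section, $\theta=\gamma/4$ for the gap rule and $\theta=\gamma/2$ for the short step. By Prop. 1, the lower bounds on $G_T$ also hold for $P(x_T)-P(x_*)$ when $T$ is large.

**Euclidean case.** As in the examples of [6, 16], all unused affine pieces remain tied.

**Proposition 3 (Lower bound for the subgradient method).** *Consider the gap rule or the short step. There is $c>0$ such that, for every $T\ge1$, some problem with $h=\frac12\|\cdot\|^2$ has a $\frac13$-nondegenerate run with $G_T\ge cR^2T^{-(1-\theta/2)}$.*

**Proof.** Let $N=T+1$. Hardy's inequality [5, Theorem 326] states that $\sum_{l\ge1}l^{-2}(\sum_{i\le l}a_i)^2\le4\sum_ia_i^2$. Hence, for $a\in\mathbb R^N$,
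$$\sum_{i,j}\frac{a_ia_j}{\max\{i,j\}}=\sum_{l\ge1}\frac{(\sum_{i\le l}a_i)^2}{l(l+1)}\le4\|a\|^2.$$
There are therefore vectors $v_1,\dots,v_N$ with $v_i^\top v_j=1_{i=j}-1/(4\max\{i,j\})$. Give them offsets $\beta_i=0$. Add $v_0=0$ with $\beta_0=\varepsilon=1/(4N)$, and start from this vertex. Note that $R^2\le2$.

At time $t$, let $k=N-t$, and suppose that $y_t$ is supported on $\{0,k+1,\dots,N\}$. Put $m_t=\sum_{i>k}y_t^i/(4i)$. Then $\ell_j(x_t)\le m_t$ for all $j$, with equality for $1\le j\le k$. We may thus select $k$, which maintains the support condition. With $\Gamma_t=\varepsilon y_t^0+m_t$, we have
$$G_t=\|z_t\|^2+\Gamma_t,\qquad\tfrac34\le\|g_t\|^2\le1+2G_t,\qquad\Gamma_{t+1}=(1-\rho_t)\Gamma_t+\frac{\rho_t}{4k}.$$
Both rules give $\rho_t\ge2\theta\Gamma_t/(1+2\Gamma_t)$. Define
$$\sigma_0=\varepsilon,\qquad\sigma_{t+1}=\sigma_t+\frac{2\theta\sigma_t}{1+2\sigma_t}\Big(\frac1{4k}-\sigma_t\Big).$$
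By induction, $\sigma_t\le1/(4k)$ and $\Gamma_t\ge\sigma_t$.

Since $1\le\sigma_{t+1}/\sigma_t\le1+\theta/(2k)$, we have $\sigma_t=O(\varepsilon(N/k)^{\theta/2})$, and so $\sum_t\sigma_t=O(1)$. Moreover,
$$\log(\sigma_{t+1}/\sigma_t)\ge\theta/(2k)-O(\sigma_t+k^{-2}).$$
Summing gives $G_T\ge\sigma_T\ge c'\varepsilon N^{\theta/2}$ for a constant $c'>0$. ∎

**General condition number.** Note that $1-\theta/2=\nu(\theta,1)$. For $\omega<1$, we construct a self-similar curve in a Hilbert space and arrange for the iterates to follow it. Each step opens a new direction in which $x$ and $z$ move equally, so that $h^*$ has its largest curvature. That direction is then rapidly rearranged to satisfy $x\approx\omega z$, which corresponds to equality in Lemma 1.

**Proposition 4 (Lower bound for mirror descent).** *Consider the gap rule or the short step. Let $\omega\in[0,1)$ and $\nu(\theta,\omega)<\nu'<1$. There is $c>0$ such that, for every $T\ge1$, some problem with $L=\omega^{-2}$ has a run with*
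$$G_T\ge cR^2T^{-\nu'}.$$
*Each $\bar y_t$, $t\le T$, is unique, and the short-step run is $\frac13$-nondegenerate. For $\omega=0$, one may take $h=\frac12\|\cdot\|^2+I_{K'}$ with $K'$ closed and convex.*

**Proof.** Assume first that $\omega>0$. Let $q=1+\omega$, and define $\alpha\in(0,1)$ by $\nu'=1/(2-\alpha)$. By (10), the inequality $\nu'>\nu(\theta,\omega)$ means that
$$\theta>\frac{1-\alpha}{1-\alpha+\alpha/q}. \tag{11}$$

*Step 1: profiles.* For parameters $1<M<N$ and $J>0$, put $\lambda=\omega\alpha/q$ and define, on $[0,1]$,
$$X(a)=\lambda+(\omega-\lambda)a-(\omega+J)a^N,\qquad Z(a)=\lambda+(1-\lambda)a-(1+J)a^M.$$
Let $U=Z-X$ and $W=X-\omega^2Z$. Note that $X(1)=Z(1)=-J$ and $U(0)=U(1)=0$. For a profile $\varphi(a)=\sum_i\varphi_ia^i$, with $i\in\{0,1,M,N\}$, write
$$\hat\varphi(j)=\sum_i\frac{\varphi_i}{i+j-\alpha}.$$
Set $\kappa=(1-\lambda)\hat X(1)$. Lemma 3 below provides parameters such that, for all $\xi\in(0,1]$,
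$$\hat X(M)=0,\qquad\kappa>0,\qquad\theta':=J^2/(2\kappa)<\theta, \tag{12}$$
$$\sum_jW_j\hat U(j)(1-\xi^j)\ge0,\qquad\sum_jU_j\hat W(j)(\xi^\alpha-\xi^j)\ge0, \tag{13}$$
$$\sum_j(\alpha-j)X_j\hat Z(j)\xi^j\le\alpha\kappa. \tag{14}$$
Fix these parameters. We will choose $\eta>0$ small, and then $\varepsilon>0$ small. Constants in $O(\cdot)$ depend on neither.

*Step 2: the curve.* Let $H=L^2((0,\infty),\sigma^{\alpha-1}d\sigma)$. For a profile $\varphi$ and $\tau>0$, set
$$\varphi^\tau(\sigma)=\sqrt\varepsilon\,\varphi(\tau/\sigma)\,1_{\sigma>\tau}.$$
On the span of these functions, define the symmetric bilinear form
$$[F,F']=\lim_{\Sigma\to\infty}\Big(\int_0^\Sigma FF'\sigma^{\alpha-1}d\sigma-F(\infty)F'(\infty)\frac{\Sigma^\alpha}\alpha\Big).$$
Functions in this span that vanish at infinity belong to $H$, and on them the form is the inner product. Integrating monomials gives
$$[\varphi^\tau,\chi^{\xi\tau}]=\varepsilon\tau^\alpha\sum_j\chi_j\hat\varphi(j)\xi^j\qquad(0<\xi\le1). \tag{15}$$
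For $\tau\in(0,\eta]$, define three elements of $H$ and a scalar:
$$x(\tau)=X^\tau-Z^\eta,\quad z(\tau)=Z^\tau-Z^\eta,\quad k(\tau)=\frac{x(\tau)-\omega^2z(\tau)}{1-\omega^2},\quad\Gamma(\tau)=\varepsilon\kappa\tau^{\alpha-1}.$$
They have three properties.

(i) We have $\langle x(\tau)-k(\tau),k(\tau')-k(\tau)\rangle\le0$ for all $\tau,\tau'$. Indeed, this is a positive multiple of $[U^\tau,W^{\tau'}-W^\tau]$. By (15), the cases $\tau'\le\tau$ and $\tau'\ge\tau$ are the two inequalities in (13).

(ii) The continuous function $\tau'\mapsto[X^\tau,Z^{\tau'}]$ has derivative $\Gamma(\tau)$ for $\tau'<\tau$, by (12) and (15). Its derivative is at most $\alpha\Gamma(\tau')$ for $\tau'>\tau$, by (14) and (15).

(iii) For $\tau'<\tau$, we have $\|z(\tau)-z(\tau')\|^2=O(\varepsilon(\tau^\alpha-\tau'^\alpha))$. If $\rho=\tau-\tau'\le\tau/2$, then also
$$\big\|z(\tau)-z(\tau')-\sqrt\varepsilon J\,1_{(\tau',\tau]}\big\|^2=O(\varepsilon\rho^2\tau^{\alpha-2}).$$
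Both bounds follow by integration, since $Z$ is Lipschitz. The difference $z(\tau)-z(\tau')$ is zero below $\tau'$, equals $-\sqrt\varepsilon Z(\tau'/\sigma)$ on $(\tau',\tau]$, and is $O(\sqrt\varepsilon(\tau-\tau')/\sigma)$ above $\tau$.

We work in $H\oplus\ell^2$, where $\ell^2$ has orthonormal basis $(e_t)$. Let $K$ be the closed convex hull of $\{k(\tau)\}+\ell^2$, and set
$$h(x)=\tfrac12\|x\|^2+\tfrac12(\omega^{-2}-1)\operatorname{dist}(x,K)^2.$$
This function is $1$-strongly convex with an $\omega^{-2}$-Lipschitz gradient. By (i), for $e\in\ell^2$, the projection of $x(\tau)+e$ on $K$ is $k(\tau)+e$. Hence $h'(x(\tau)+e)=z(\tau)+e$.

*Step 3: the iterates.* Start from $\tau_0=\eta$, $V_0=0$, $x_0=x(\eta)$ and $z_0=0$. Write $\Gamma_t=\Gamma(\tau_t)$ and $P_t=\Gamma_t+c_1\varepsilon\tau_t^\alpha$, with $c_1$ specified below. The numbers $P_t$ and $V_t$ will be the primal and dual values. As long as $\Gamma_t\le\eta\tau_t$, define
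$$\rho_t=2\theta(P_t-V_t),\qquad\tau_{t+1}=\tau_t-\rho_t,$$
$$x_{t+1}=x(\tau_{t+1})+\sum_{u\le t}\rho_u\pi_ue_u,\qquad z_{t+1}=z(\tau_{t+1})+\sum_{u\le t}\rho_u\pi_ue_u,$$
$$g_t=(z_t-z_{t+1})/\rho_t,\qquad V_{t+1}=V_t+\rho_t(P_t-V_t)-D_{t+1}(x_t).$$
The numbers $\pi_t\in[0,1]$ only serve to adjust $\|g_t\|$.

We claim that, for small $\eta$,
$$\rho_t=2\theta\Gamma_t(1+O(\eta))\in(0,2\Gamma_t]. \tag{16}$$
Suppose that $\rho_u\in(0,2\Gamma_u]$ for all $u<t$. Then $\sum_{u=s}^{t-1}\rho_u^2\le2\int_{\tau_t}^{\tau_s}\Gamma$ for $s<t$. By (iii) and (3),
$$\max\{D_t(x_s),D_s(x_t)\}<c_1\varepsilon(\tau_s^\alpha-\tau_t^\alpha), \tag{17}$$
for a constant $c_1$ depending only on the profiles. This fixes $c_1$. Summing the recursion for $V$ now gives $|V_t|=O(\varepsilon\eta^\alpha)=O(\eta\Gamma_0)$. Since $P_t=\Gamma_t(1+O(\eta))$ and $\Gamma_t\ge\Gamma_0$, the claim follows by induction. In particular, $\tau_{t+1}=\tau_t(1-O(\eta))>0$.

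By (iii) and (16), the $H$-component of $g_t$ is within $O(\sqrt\eta)$ of
$$\sqrt\varepsilon J\rho_t^{-1}1_{(\tau_{t+1},\tau_t]}.$$
These vectors are pairwise orthogonal, with squared norms $(\theta'/\theta)(1+O(\eta))$. Also $\|z_t\|=O(\sqrt\varepsilon)$. Take as atoms the vectors $v_t=z_t-g_t$, together with $v_{-1}=0$. Since $\theta'<\theta$, we can proceed as follows.

- For the gap rule, take $\pi_t=0$. The atoms have diameter less than $\sqrt2$. Add one atom orthogonal to them, with a length that makes $R=\sqrt2$ and an offset so large that it is never selected.
- For the short step, choose $\pi_t$ so that $\|g_t\|=1$. Then $R\le3$.

In both cases, the rule prescribes $2\theta$ times the gap.

*Step 4: the affine pieces.* Define
$$\ell_t(x)=P_t-h(x_t)-\langle v_t,x-x_t\rangle,\qquad\ell_{-1}(x)=-h(x_0).$$
Then $h(x_s)+\ell_t(x_s)=P_t+\langle g_t,x_s-x_t\rangle+D_t(x_s)$. We show that this is less than $P_s$ whenever $s\ne t$.

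If $s<t$, then (ii) gives $\langle g_t,x_s-x_t\rangle=\Gamma_s-\Gamma_t$, and we conclude by (17). If $s>t$, then (ii) gives $\langle g_t,x_s-x_t\rangle\le\alpha\Gamma_{t+1}-\Gamma_t$, because the $\ell^2$-component contributes $-\rho_t\pi_t^2\le0$. The expression is then at most $(\alpha+O(\eta))\Gamma_t<P_s$. For the remaining piece, $h(x_s)+\ell_{-1}(x_s)=D_0(x_s)=O(\eta\Gamma_0)<P_s$.

Thus $\ell_s$ is the only active piece at $x_s$, and $P(x_s)=P_s$. Start the algorithm at vertex $-1$, whose dual value is $\min(h+\ell_{-1})=0$. By induction and the equality case of (5), it generates the sequence above, with $\Phi(y_t)=V_t$ and $G_t=\Gamma_t(1+O(\eta))$.

*Step 5: conclusion.* Fix $\eta$, and let constants now depend on it. The steps are at least a constant times $\varepsilon$, so the construction has a last index $T'=O(1/\varepsilon)$. While $\tau_t\ge\eta/2$, the construction continues and the steps are $O(\varepsilon)$. Hence $T'\ge c_2/\varepsilon$ for some $c_2>0$.

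The stopping condition $\Gamma_{T'+1}>\eta\tau_{T'+1}$ gives $\tau_{T'}=O(\varepsilon^{\nu'})$. Therefore $G_{T'}\ge c_3\varepsilon^{\nu'}$ for some $c_3>0$. Take $\varepsilon$ to be a small multiple of $1/T$, so that $T'\ge T$. The rules do not depend on the iteration counter, so the run started from $y_{T'-T}$ has the required gap at time $T$.

To obtain a finite-dimensional problem, replace $K$ by the convex hull of the projections of the points $x_t$. This preserves $h(x_t)$ and $h'(x_t)$. Then restrict to the span of the finitely many vectors involved.

Finally, for $L=\infty$, apply the construction with a small $\omega>0$ such that $\nu(\theta,\omega)<\nu'$. Append a zero column to $A$, and consider the closed convex set
$$K'=\big\{(x,\zeta):\zeta\ge\sqrt{\omega^{-2}-1}\,\operatorname{dist}(x,K)\big\}.$$
Minimizing $\frac12\|(x,\zeta)\|^2+I_{K'}(x,\zeta)$ over $\zeta$ gives $h(x)$. The dual problem, the run and the gaps are therefore unchanged. ∎

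The proof relied on the following lemma.

**Lemma 3.** *Let $\omega,\alpha\in(0,1)$, and let $\theta$ satisfy (11). There are $1<M<N$ and $J>0$ for which (12), (13) and (14) hold.*

**Proof.** Define $J_0>0$ by $J_0^2=2\omega(1-\lambda)/(2-\alpha)$. We have $\omega<J_0^2<1$. The first inequality is equivalent to $2\lambda<\alpha$. The second reads $2\omega(1-\omega\alpha/q)<2-\alpha$, which is affine in $\alpha$ and holds at $\alpha=0$ and $\alpha=1$.

Take $M=\zeta N$, with $\zeta$ near $\zeta_0=\omega/J_0<1$. Define $J$ by $\hat X(M)=0$, that is,
$$\omega+J=(M+N-\alpha)\Big(\frac\lambda{M-\alpha}+\frac{\omega-\lambda}{M+1-\alpha}\Big).$$
As $N\to\infty$, we have $J=\omega/\zeta+o(1)$, and so $N/(M+N)=J/(\omega+J)+o(1)$. Up to errors $o(1)$, uniformly for $\zeta$ near $\zeta_0$,
$$\hat U(1)=\frac{1-\omega}{2-\alpha},\quad M\hat Z(M)=\frac{1-J}2,\quad N\hat Z(N)=\frac{\omega-J^2}{\omega+J},\quad N\hat X(N)=\frac{\omega-J}2. \tag{18}$$
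The nonzero coefficients of $U$ and $W$ are
$$U_1=1-\omega,\qquad U_M=-(1+J),\qquad U_N=\omega+J,$$
$$W_0=(1-\omega^2)\lambda,\quad W_1=\omega(1-\omega)(1-\alpha),\quad W_M=\omega^2(1+J),\quad W_N=-(\omega+J).$$
Moreover, $\hat U(M)=\hat Z(M)$ and $\hat W(M)=-\omega^2\hat Z(M)$.

Let $S=\sum_jjW_j\hat U(j)$. By (18),
$$\begin{aligned}S&=\frac{\omega(1-\omega)^2(1-\alpha)}{2-\alpha}+\frac{\omega^2(1-J^2)}2-(\omega-J^2)+\frac{\omega^2-J^2}2+o(1)\\&=\frac{1-\omega^2}2(J^2-J_0^2)+o(1).\end{aligned}$$
The limit changes sign at $\zeta_0$. By the intermediate value theorem, for large $N$ we can choose $\zeta\to\zeta_0$ such that $S=0$. Then $J\to J_0$. The sum $S'=\sum_j(j-\alpha)U_j\hat W(j)$ also vanishes, since
$$S+S'=\sum_{i,j}W_iU_j=W(1)U(1)=0.$$

*Proof of (13).* Each of $S$ and $S'$ has three terms, indexed by $1,M,N$. The first two are positive for large $N$, because $\hat U(1)$, $\hat W(1)$ and $M\hat Z(M)$ have positive limits. The function $\phi(j)=(1-\xi^j)/j=\int_\xi^1a^{j-1}da$ is non-increasing in $j>0$. Using $S=0$,
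$$\sum_jW_j\hat U(j)(1-\xi^j)=\sum_{j\in\{1,M\}}jW_j\hat U(j)\,[\phi(j)-\phi(N)]\ge0.$$
The same argument, with $S'=0$ and $\xi^\alpha\phi(j-\alpha)$ in place of $\phi(j)$, gives the second inequality.

*Proof of (12).* We have
$$\kappa\to(1-\lambda)\Big(\frac\lambda{1-\alpha}+\frac{\omega-\lambda}{2-\alpha}\Big)=\frac{J_0^2}2\cdot\frac{1-\alpha+\alpha/q}{1-\alpha}. \tag{19}$$
Thus $\kappa>0$ and, by (11), $\theta'<\theta$ for large $N$.

*Proof of (14).* The term $j=1$ is negative, because $\hat Z(1)$ has a positive limit. The coefficient of $\xi^N$ tends to $\omega-J_0^2<0$, by (18). The term $j=0$ is at most $\alpha\lambda(1-\lambda)/(1-\alpha)$, which is less than $\alpha\kappa$ for large $N$ by (19). ∎

**Exact line search.** When an atom is close to the current iterate, the short step can be of constant size. One such step is enough to lose the improvement of Prop. 2.

**Proposition 5 (Lower bound without nondegeneracy).** *Consider the short step or exact line search. There is $c>0$ such that, for every $T\ge1$, some problem with $h=\frac12\|\cdot\|^2$ has a run with $G_T\ge cR^2/\sqrt T$.*

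**Proof.** For our problems with this $h$, exact line search is the short step with $\gamma=1$. Let $\varepsilon=1/(8T)$, and let $e_1,\dots,e_T$ be orthonormal. Start from the atom $0$, with offset $\varepsilon$. The other atoms are $e_1,\dots,e_{T-1}$, $\sqrt\varepsilon e_T$ and $-e_T$, with zero offsets. Thus $R\le2$.

For $t<T$, all unused atoms are tied and optimal, so we may select them in the listed order. Write $y_t^0$ for the weight of the initial atom. Since the dual value is monotone,
$$G_t=\|z_t\|^2+\varepsilon y_t^0\le-2\Phi(y_t)\le2\varepsilon.$$
The first $T-1$ steps have $\|g_t\|\ge1$, and hence $\rho_t\le4\varepsilon$. It follows that $y_{T-1}^0\ge1/2$.

At the next step, $G_{T-1}\ge\varepsilon/2$ and $\|g_{T-1}\|^2\le3\varepsilon$, so $\rho_{T-1}\ge\gamma/6$. The atom $-e_T$ then gives $G_T\ge e_T^\top z_T\ge\gamma\sqrt\varepsilon/6$. ∎

## 5 Discussion

Propositions 1 to 5 establish every entry of the table. We close with some consequences and limitations.

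- **Choice of line search**: Exact line search makes at least as much dual progress as the gap rule from any given point. Its worst-case current gap and primal value are nevertheless polynomially worse.
- **Conservative constants**: Underestimating $\mu$ or overestimating $R$ amounts to decreasing $\gamma$. This worsens the constant in Prop. 1 but improves the last-iterate exponent, which tends to $1$ as $\gamma\to0$.
- **From best to last iterates**: The first inequality of Prop. 2 compares any two times. Whenever extra structure gives a best gap of $O(t^{-k})$, the current gap is $O(t^{-k\nu})$.
- **Scope of the lower bounds**: Props. 3 and 5 match the upper bounds up to constants, while Prop. 4 matches the exponent only. The examples depend on $T$ and have dimension of order $T$. We do not determine the rates in fixed dimension, or for a specific mirror map such as the negative entropy.

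## References

[1] F. Bach. Duality between subgradient and conditional gradient methods. *SIAM J. Optim.*, 25(1), 2015. arXiv:1211.6302.

[2] V. F. Demyanov and A. M. Rubinov. The minimization of a smooth convex functional on a convex set. *SIAM J. Control*, 5, 1967.

[3] M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Res. Logist. Quart.*, 3, 1956.

[4] R. M. Freund and P. Grigas. New analysis and results for the Frank–Wolfe method. *Math. Program.*, 155, 2016.

[5] G. H. Hardy, J. E. Littlewood and G. Pólya. *Inequalities*. Cambridge University Press, 1934.

[6] N. Harvey, C. Liaw, Y. Plan and S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. *COLT*, 2019.

[7] M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*, 2013.

[8] H. Jung. Über die kleinste Kugel, die eine räumliche Figur einschliesst. *J. Reine Angew. Math.*, 123, 1901.

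[9] F. Kunstner, R. D'Orazio, V. S. Portella and A. Taylor. Mirror Polyak and a primal-dual lifting. arXiv:2608.17252, 2026.

[10] S. Lacoste-Julien and M. Jaggi. On the global linear convergence of Frank–Wolfe optimization variants. *NeurIPS*, 2015.

[11] Z. Liu and Z. Zhou. Revisiting the last-iterate convergence of stochastic gradient methods. arXiv:2312.08531, 2023.

[12] D. Martínez-Rubio and S. Pokutta. Beyond short steps in Frank–Wolfe algorithms. *ICLR*, 2026.

[13] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[14] M. Preobrazhenskaia, M. Sidorov, I. Preobrazhenskii and E. Gorbunov. Last iterate convergence of AdaGrad-Norm for convex non-smooth optimization. arXiv:2604.10728, 2026.

[15] O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. *ICML*, 2013.

[16] M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. *SIAM J. Optim.*, 35(3), 2025.

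[17] M. Zamani and F. Glineur. Exact convergence rate of the subgradient method by using Polyak step size. arXiv:2407.15195, 2024.
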